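\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=3cm]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\dom}[1]{\mathrm{dom}(#1)}
\newcommand{\norms}[1]{\Vert#1\Vert}
\newcommand{\iprods}[1]{\langle #1\rangle}
\newcommand{\BigO}[1]{\mathcal{O}\left(#1\right)}
\newcommand{\eps}{\varepsilon}
\newcommand{\tF}{\tilde{F}}

\begin{document}

\title{Near-Optimal Composite Convex Minimization\\ with a Global Inexact Oracle}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Sun, Necoara, and Tran-Dinh introduced the $(\delta_0,\delta_1)$-global inexact oracle for composite convex minimization. They proved that a proximal Newton method brings the Newton decrement below $\tau$ in $\mathcal{O}(\Delta/\tau^2)$ iterations, where $\Delta$ is the initial objective gap. We replace this sublinear rate by a global linear rate that is optimal up to one logarithmic factor. Let $\delta_0<1$ and $\kappa=(1+\delta_0)^2/(1-\delta_0)^2$. If $\delta_1$ is small enough, our method finds an $\eps$-minimizer in $\mathcal{O}\big(\frac{\kappa}{\ln(1+\kappa)}(1+\Delta+\ln\frac1\eps)\big)$ oracle calls. Without the logarithmic gain, it tolerates $\delta_1$ of order $\min\{\eps,\sqrt{\eps/\kappa}\}$, whereas the earlier method can require $\delta_1=\mathcal{O}(\eps/\kappa)$. Conversely, every deterministic method needs $\Omega\big(\frac{\kappa}{\ln^2\kappa}(\Delta+\ln\frac1\eps)\big)$ calls for large $\kappa$, even if $\delta_1=0$. We also show that the problem admits no complexity bound once $\delta_1$ exceeds a multiple of $1-\delta_0$, and that the earlier rate is nearly optimal when $\delta_0=1$.
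\end{abstract}

\section{Introduction}\label{sec:intro}
This paper studies the oracle complexity of the composite convex problem
\begin{equation}\label{eq:prob}
F^{\star}=\inf_{x\in\R^p}\Big\{F(x):=f(x)+R(x)\Big\}.
\end{equation}
Both $f,R:\R^p\to\R\cup\{+\infty\}$ are proper, closed, and convex, and $F^\star$ is finite. The term $R$ is known explicitly. The term $f$ is seen only through an oracle that returns an approximate value, an approximate gradient, and a positive definite matrix $H(x)$. We are given $x^0\in\dom F$ and write $\Delta:=F(x^0)-F^\star$.

Sun, Necoara, and Tran-Dinh \cite{SNT} require the oracle to satisfy the two inequalities that characterize self-concordance, up to a relative error $\delta_0\in[0,1]$ and an absolute error $\delta_1\ge0$. Their model covers self-concordant functions, convex functions with Lipschitz gradient, and some nonsmooth functions. Their main global result \cite[Theorem 1]{SNT} concerns an inexact proximal Newton algorithm, called iPNA. It says that iPNA finds a point with Newton decrement at most $\tau$ in $\mathcal{O}(\Delta/\tau^2)$ iterations, provided that $\delta_1$ is at most a small multiple of $\tau^2$.

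\paragraph{Why revisit the global rate?}
This rate is sublinear, and it does not control the objective gap. When $\delta_0<1$, the oracle also supplies a curved lower model, and the ratio between the upper and lower curvatures is
\begin{equation*}
\kappa:=\Big(\frac{1+\delta_0}{1-\delta_0}\Big)^2 .
\end{equation*}
One therefore expects a linear rate, and the question is how it depends on $\kappa$ and $\delta_1$. With a fixed metric, acceleration would suggest the factor $\sqrt\kappa$. Here, however, no continuity of $H(\cdot)$ is assumed, the upper model is finite only on an ellipsoid, and the lower model grows only linearly.

\paragraph{Related work:}
For a fixed norm, Devolder, Glineur, and Nesterov \cite{DGN,DGNsc} analyzed gradient and accelerated methods with inexact two-sided models; see \cite{NGN} for a later extension. Optimal rates with inexact Hessians were obtained recently in \cite{Agafonov,Chen}, under smoothness assumptions on the Hessian in a fixed norm. Such assumptions are not available in our setting.

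For self-concordant $f$ with exact derivatives, proximal Newton methods need $\mathcal{O}(\Delta+\ln\ln\frac1\eps)$ iterations \cite{NN,TKC}; see also \cite{LAV}. For $R=0$, path-following replaces $\Delta$ by $\sqrt\Delta$ times a factor that depends on the size of a level set \cite{DN}. We do not improve these results for exact Hessians.

Apart from \cite{SNT}, the closest work is by Karimireddy, Stich, and Jaggi \cite{KSJ}. From exact two-sided quadratic models in the local Hessian norm, they obtain the contraction factor $1-1/\kappa$, with $\kappa$ the ratio of the two curvatures. They ask whether approximate and proximal variants can be accelerated. Knyazev and Lashuk \cite{KL} showed that variable preconditioning can make the conjugate gradient method as slow as steepest descent. Lower bounds that exclude acceleration are known under relative smoothness \cite{AO,DTAB}, which is a different oracle model. We know of no later improvement of \cite[Theorem 1]{SNT} in its own model.

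\paragraph{Our approach and contribution:}
Each recent iterate runs its own dual averaging process in its own metric, and the next query averages the proposals of these processes. The building block is known: it is optimistic follow-the-regularized-leader \cite{RS} with iterate averaging, as in \cite{Cutkosky,Joulani}. The new ingredients are the simultaneous use of many metrics, harmonic weights that gain a logarithm, and a telescoping argument that avoids comparing any two metrics. Our results are the following.
\begin{itemize}
\item[(a)] For $\delta_0<1$ and any integer $1\le L\le\kappa^{1/4}$, our method finds an $\eps$-minimizer of \eqref{eq:prob} in
\begin{equation*}
\BigO{\frac{\kappa}{\ln(1+L)}\Big(1+\Delta+\ln\frac1\eps\Big)}
\end{equation*}
calls if $\delta_1\le2^{-12}L^{-2}\min\{\eps,\sqrt{\eps/\kappa}\}$ (Theorem~\ref{th:main}). Under the condition on $\delta_1$ used in \cite{SNT}, the dependence on $\tau$ drops from $\tau^{-2}$ to $\ln(1/\tau)$ (Corollary~\ref{co:decrement}). A sharper analysis of iPNA cannot give Theorem~\ref{th:main}: that method can need $\Omega(\kappa\ln\frac1\eps)$ iterations and can stall at a gap of order $\kappa\delta_1$.
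\item[(b)] Every deterministic method needs $\Omega\big(\frac{\kappa}{\ln^2\kappa}(\Delta+\ln\frac1\eps)\big)$ calls. For $\delta_0=1$, the rate of \cite{SNT} is optimal up to logarithms, so the restriction $\delta_0<1$ in (a) is necessary (Theorem~\ref{th:lower}).
\item[(c)] No method can guarantee a gap below $\delta_1/2$, and no complexity bound exists if $\delta_1\ge7/\sqrt\kappa$. Hence, for $L=1$, the error allowed in (a) is optimal up to an absolute constant when $\eps\le1/\kappa$ and when $\eps=1$.
\end{itemize}
Two gaps remain. The bounds in (a) and (b) differ by a factor $\ln\kappa$, and the conditions on $\delta_1$ in (a) and (c) do not match when $1/\kappa\ll\eps\ll1$. We count oracle calls, and one call may be accompanied by several subproblems. The constants are not optimized, and we report no experiments.

\paragraph{Paper organization:}
Section~\ref{sec:oracle} defines the oracle and states two of its properties. Section~\ref{sec:examples} gives three examples that limit what can be achieved. Section~\ref{sec:method} contains the method and the main theorem, and Section~\ref{sec:lower} the lower bounds. The lemmas are proved in the appendix.

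\section{The Global Inexact Oracle}\label{sec:oracle}

\subsection{Notation}
For a differentiable function $\phi$, let $D_\phi(y,x):=\phi(y)-\phi(x)-\iprods{\nabla\phi(x),y-x}$. All constants hidden in $\mathcal{O}$ and $\Omega$ in our results are absolute. The conjugate functions $\omega(t):=t-\ln(1+t)$ and $\omega_*(t):=-t-\ln(1-t)$ satisfy the elementary bounds
\begin{equation}\label{eq:omega}
\begin{array}{ll}
\frac14\min\{t,t^2\}\le\frac{t^2}{2(1+t)}\le\omega(t)\le\min\{t,\frac{t^2}{2}\}&(t\ge0),\\[1ex]
\omega_*(t)\ge\frac{t^2}2\quad(0\le t<1),\qquad\omega_*(t)\le t^2&(0\le t\le\frac12).
\end{array}
\end{equation}

\subsection{Definition of the oracle}
Given mappings $\tilde f(\cdot)\in\R$, $g(\cdot)\in\R^p$, and $H(\cdot)\succ0$ on $\dom f$, put
\begin{equation*}
l_x(y):=\tilde f(x)+\iprods{g(x),y-x},\qquad \norms{h}_x:=(1+\delta_0)\iprods{H(x)h,h}^{1/2},\qquad\theta:=\frac{1-\delta_0}{1+\delta_0}.
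\end{equation*}
Thus $\kappa=\theta^{-2}$. Our norm is $1+\delta_0$ times the weighted norm of \cite{SNT}. To specify an answer of the oracle, it suffices to specify $l_x$ and $\norms{\cdot}_x$.

\begin{definition}[\cite{SNT}]\label{de:oracle}
The triple $(\tilde f,g,H)$ is a $(\delta_0,\delta_1)$-global inexact oracle of $f$ if, for every $x\in\dom f$,
\begin{align}
f(y)&\ge l_x(y)+\omega(\theta\norms{y-x}_x)&&\text{for all }y\in\R^p,\label{eq:L}\\
f(y)&\le l_x(y)+\omega_*(\norms{y-x}_x)+\delta_1&&\text{whenever }\norms{y-x}_x<1.\label{eq:U}
\end{align}
\end{definition}

In particular, $\norms{y-x}_x<1$ implies $y\in\dom f$. The definition in \cite{SNT} displays both inequalities under the condition $\norms{y-x}_x<1$, but \cite[Lemma 1(b),(d)]{SNT} uses \eqref{eq:L} for arbitrary $y$, and we follow this usage. Lemma~\ref{le:local} below reduces the narrower reading to ours.

We write $\ell_x:=l_x+R$ and $\tF(x):=\ell_x(x)$. The function $\ell_x$ is convex, and for $x\in\dom F$,
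\begin{equation}\label{eq:basic}
\tF(x)\le F(x)\le\tF(x)+\delta_1,\qquad\ell_x(y)\le F(y)-\omega(\theta\norms{y-x}_x).
\end{equation}

The method iPNA minimizes $\ell_{x^k}(z)+\frac12\iprods{H(x^k)(z-x^k),z-x^k}$ up to a relative residual $\delta_4\in[0,1)$. With $z^k$ the computed point and $d^k:=z^k-x^k$, it sets
\begin{equation*}
\lambda_k:=\iprods{H(x^k)d^k,d^k}^{1/2},\qquad x^{k+1}:=x^k+\frac{1-\delta_4}{(1+\delta_0)(1+\delta_0+(1-\delta_4)\lambda_k)}\,d^k .
\end{equation*}
The number $\lambda_k$ is the Newton decrement. By \cite[Theorem 1(a)]{SNT},
\begin{equation}\label{eq:SNT}
\min_{0\le i\le k}\omega\Big(\frac{(1-\delta_4)\lambda_i}{1+\delta_0}\Big)\le\frac{F(x^0)-F^\star}{k+1}+\delta_1 .
\end{equation}

\subsection{Properties of the oracle}
For $\delta_0<1$ and $G>0$, let
\begin{equation*}
\mu(G):=\min\{G,\theta\sqrt G\}.
\end{equation*}
The first lemma bounds the distance to a lower level set. The bound is exponential, but only its logarithm will matter. The proof is in Appendix~\ref{ap:distance}.

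\begin{lemma}\label{le:distance}
Let $\delta_0<1$, $G\in(0,1]$, and $\delta_1\le2^{-8}\mu(G)$. Put $r:=\sqrt{\kappa G}$ and $\bar W:=\kappa\exp(540(1+r))$. If $x\in\dom F$ and $\tF(x)-2G>F^\star$, then there is a point $u$ with
\begin{equation*}
F(u)=\tF(x)-2G\qquad\text{and}\qquad\norms{u-x}_x\le r\bar W .
\end{equation*}
\end{lemma}

The second lemma is proved in Appendix~\ref{ap:local}.

\begin{lemma}\label{le:local}
Let $\delta_0<1$ and $\delta_1\le1/(24\kappa)$. Assume \eqref{eq:U}, and assume \eqref{eq:L} only for $\norms{y-x}_x<1$. Then $\kappa f$, with the models $\kappa l_x$ and the norms $\sqrt\kappa\norms{\cdot}_x$, satisfies \eqref{eq:L} and \eqref{eq:U} with $(\theta,\delta_1)$ replaced by $(\theta/12,\kappa\delta_1)$.
\end{lemma}

\section{Examples of Adverse Inexact Oracles}\label{sec:examples}
The first two examples apply to every deterministic method, and the third to iPNA. In all of them $R=0$.

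\subsection{Example 1: The error floor}
An error floor of order $\delta_1$ is familiar from \cite{DGN}. In our model, \emph{no method can guarantee a gap smaller than $\delta_1/2$.}

\begin{proof}
Let $t:=\sqrt{\delta_1/2}$ and $f_\pm(x):=\max\{\frac12x^2,\frac34\delta_1\pm tx\}$ on $\R$. Since $0\le f_\pm(x)-\frac12x^2\le\delta_1$, the answers $\tilde f(x)=\frac12x^2$, $g(x)=x$, $\norms{h}_x=|h|$ are valid for both functions. We have $f_\pm(\mp t)=\frac14\delta_1$, while $f_\pm(x)\ge\frac34\delta_1$ if $\pm x\ge0$. So every output has gap at least $\delta_1/2$ for one of them.
\end{proof}

\subsection{Example 2: A threshold for solvability}
\emph{Let $\delta_0<1$ and $\delta_1\ge7\theta$. For every method, every $\Delta>0$, and every $N$, there is an instance on $\R$ with initial gap $\Delta$ on which the first $N$ points produced by the method have gap at least $\Delta/2$.}

\begin{proof}
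For $X>0$, let $f_X(y):=|y|-y+\frac\Delta X(|y-X|-X)$ and $x^0:=0$. The initial gap is $\Delta$, and every $y\le X/2$ has gap at least $\Delta/2$. For $a>0$, $x\in\R$, and $\rho:=|x|+a$, considering the two signs of $y$ gives
\begin{equation}\label{eq:kink}
|y|-\frac{xy}\rho\ge\frac a\rho|y|\quad\text{for all }y,\qquad|y|-\frac{xy}\rho\le2a\quad\text{if }|y-x|<\rho .
\end{equation}
Take $a=\theta$ and $\norms{h}_x=|h|/\rho$. Then $|y|-(xy/\rho-\theta)$ is at least $\theta\norms{y-x}_x$, and it is at most $3\theta$ when $\norms{y-x}_x<1$. An affine change of variable gives a model of the same kind for $\frac\Delta X|y-X|$. Adding the two models and the affine part of $f_X$, and keeping the larger norm, we obtain a valid answer for $f_X$ at every $x$.

Now take $a=2\theta$. At the points $x$ with $\rho=|x|+2\theta\le\theta X/\Delta$, replace this answer by
\begin{equation*}
l_x(y):=xy/\rho-y-\theta,\qquad\norms{h}_x:=|h|/\rho .
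\end{equation*}
The last term of $f_X$ is at most $\frac\theta\rho|y|$ in absolute value. By \eqref{eq:kink}, $f_X(y)-l_x(y)\ge\frac\theta\rho|y|+\theta\ge\theta\norms{y-x}_x$ for all $y$, and $f_X(y)-l_x(y)\le4\theta+\theta+2\theta$ if $\norms{y-x}_x<1$. So the new answer is valid, and it does not depend on $X$. Run the method with these answers, and then choose $X$ so large that its first $N$ points satisfy $|x|+2\theta\le\theta X/\Delta$ and $x\le X/2$.
\end{proof}

\subsection{Example 3: The limits of iPNA}
\emph{Let $12\le\kappa<\infty$ and $f(x)=\frac12\norms{x}_2^2$ on $\R^2$. There is a $(\delta_0,\delta_1)$-global inexact oracle for which iPNA, with $\delta_4=0$ and $\norms{x^0}_2^2>\kappa\delta_1/54$, satisfies}
\begin{equation*}
f(x^k)\ge\max\big\{(1-2/\kappa)^{2k}f(x^0),\ \kappa\delta_1/160\big\}\qquad\text{for all }k .
\end{equation*}
As in \cite{KL}, the idea is to turn the step by choosing the preconditioner.

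\begin{proof}
Consider answers $\tilde f(x)=f(x)-\norms{e}_2^2$, $g(x)=x+e$, $\norms{h}_x^2=\iprods{Mh,h}$. The difference $f(x+h)-l_x(x+h)$ lies between $\frac14\norms{h}_2^2$ and $\norms{h}_2^2+\frac32\norms{e}_2^2$. Hence the answer is valid if $2\mathbb I\preceq M\preceq\frac\kappa2\mathbb I$ and $\frac32\norms{e}_2^2\le\delta_1$.

If $0<\norms{x}_2^2\le\kappa\delta_1/54$, use an orthonormal basis in which $x=(t,0)$. Take $e=(0,6t/\sqrt\kappa)$ and $M=2\mathbb I+vv^\top$ with $v=(\sqrt\kappa/2,1)$. Then $M^{-1}g(x)=(0,2t/\sqrt\kappa)$ is orthogonal to $x$, so the step does not decrease $f$. Elsewhere take $e=0$ and $M=\frac\kappa2\mathbb I$. There the step multiplies $x$ by a factor of at least $1-2/\kappa\ge5/6$. Both bounds follow.
\end{proof}

\section{An Inexact Proximal Newton Method with Memory}\label{sec:method}
Throughout this section, $\delta_0<1$.

\subsection{The scheme}
The method works in epochs. An epoch at level $G\in(0,1]$ tries to decrease $\tF$ by $G$. Given an integer $L\ge1$, and with $r$ and $\bar W$ as in Lemma~\ref{le:distance}, its parameters are
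\begin{equation}\label{eq:param}
\begin{array}{c}
b:=1+\Big\lfloor\dfrac{2^{10}\kappa\delta_1}{G}\Big\rfloor,\qquad n:=bL,\qquad S:=\displaystyle\sum_{m=1}^n\frac1{b+m-1},\qquad c_m:=\frac{1}{S(b+m-1)},\\[3ex]
e_m:=32\kappa c_m^2,\qquad N:=1+\Big\lfloor\dfrac{128\kappa}S+4n+2n\ln\dfrac{\bar W}{c_n}\Big\rfloor .
\end{array}
\end{equation}
Let $x_0,x_1,\dots$ be the points of the epoch, and set $x_i:=x_0$ for $i<0$. We abbreviate $\ell_i:=\ell_{x_i}$, $\tF_i:=\tF(x_i)$, and $\norms{\cdot}_i:=\norms{\cdot}_{x_i}$. To the index $i$ we attach the set $B_i:=\{z\in\dom R:\norms{z-x_i}_i\le r\}$ and the functions
\begin{equation*}
\Psi_{i,k}(z):=\frac{\norms{z-x_i}_i^2}{16\kappa}+\sum_{j=\max\{i,0\}+1}^kc_{j-i}\,\ell_j(z),\qquad\Psi_{i,k}^*:=\inf_{z\in B_i}\Psi_{i,k}(z).
\end{equation*}

\paragraph{One epoch at level $G$:} For $k=1,\dots,N$, perform the following steps.
\begin{enumerate}
\item For $m=1,\dots,n$ and $i:=k-m$, find $z_{i,k}\in B_i$ that minimizes $\Psi_{i,k-1}+c_m\ell_i$ over $B_i$, up to an error $c_mG/32$ in objective value.
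\item Call the oracle at
\begin{equation}\label{eq:query}
x_k:=\frac{\sum_{m=1}^n(c_mz_{k-m,k}+e_mx_{k-m})}{\sum_{m=1}^n(c_m+e_m)} .
\end{equation}
\item If $\tF_k\le\tF_0-G$, then the epoch \emph{succeeds}: it stops and returns $x_k$.
\end{enumerate}
The epoch \emph{fails} if it does not succeed within $N$ steps.

\paragraph{The full method:} Start with $x:=x^0$ and $G:=1$, and repeatedly run an epoch at level $G$ from $x_0:=x$. After a success, replace $x$ by the returned point. After a failure, output $x$ if $3G\le\eps$, and otherwise halve $G$.

\medskip
Each subproblem in Step~1 minimizes a quadratic function in the metric $H(x_i)$ plus a multiple of $R$, over a ball of the same metric. There are $n$ subproblems per oracle call, and $n=L$ when $2^{10}\kappa\delta_1<G$. The method does not need to know $\Delta$.

\subsection{Global linear convergence}
The next lemma, proved in Appendix~\ref{ap:step}, collects the properties of the parameters and the estimate for one step.

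\begin{lemma}\label{le:step}
Let $G\in(0,1]$, $L\le\kappa^{1/4}$, $2^9L^2\delta_1\le\mu(G)$, and $x_0\in\dom F$.
\begin{itemize}
\item[$\mathrm{(a)}$] We have $\sum_mc_m=1$, $S\ge\ln(1+L)$, and
\begin{equation*}
\sum_mme_m\le\frac{32\kappa}S,\quad\delta_1\sum_me_m\le\frac G{16},\quad\frac{rc_m}{e_m}\le\frac14,\quad nr\le\frac{3\kappa}L,\quad\frac1{c_n}\le6\kappa .
\end{equation*}
\item[$\mathrm{(b)}$] Every $x_k$ lies in $\dom F$, and for $k\ge1$,
\begin{equation}\label{eq:step}
\sum_{m=1}^n(c_m+e_m)\tF_k\le\sum_{m=1}^n\Big[\Psi^*_{k-m,k}-\Psi^*_{k-m,k-1}+e_m(\tF_{k-m}+\delta_1)\Big]+\frac G{16}.
\end{equation}
\end{itemize}
\end{lemma}

We can now prove the main result.

\begin{theorem}\label{th:main}
Let $(\tilde f,g,H)$ be a $(\delta_0,\delta_1)$-global inexact oracle of $f$ with $\delta_0<1$. Let $\eps\in(0,1]$, and let $L$ be an integer such that
\begin{equation}\label{eq:noise}
1\le L\le\kappa^{1/4}\qquad\text{and}\qquad\delta_1\le\frac{\min\{\eps,\sqrt{\eps/\kappa}\}}{2^{12}L^2}.
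\end{equation}
Then:
\begin{itemize}
\item[$\mathrm{(a)}$] If an epoch of the method fails at level $G$, then $\tF(x_0)\le F^\star+2G$.
\item[$\mathrm{(b)}$] The method queries only points of $\dom F$. It outputs a point $x$ with $F(x)-F^\star\le\eps$ after
\begin{equation}\label{eq:complexity}
\BigO{\frac{\kappa}{\ln(1+L)}\Big(1+\Delta+\ln\frac1\eps\Big)}
\end{equation}
oracle calls. For $L=\lfloor\kappa^{1/4}\rfloor$, the leading factor is $\mathcal{O}(\kappa/\ln(1+\kappa))$.
\end{itemize}
\end{theorem}

\begin{proof}
Every level used by the method satisfies $\eps/6<G\le1$. Hence $2^9L^2\delta_1\le\mu(\eps)/8\le\mu(G)$, and Lemmas~\ref{le:distance} and~\ref{le:step} apply to every epoch.

(a) Suppose that the epoch fails and that $\tF_0-2G>F^\star$. Let $u$ be the point given by Lemma~\ref{le:distance} for $x=x_0$. Since the epoch fails,
\begin{equation}\label{eq:fail}
\tF_i>\tF_0-G=F(u)+G\qquad\text{for all }i\le N .
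\end{equation}
Define
\begin{equation*}
W_i:=\max\Big\{1,\frac{\norms{u-x_i}_i}r\Big\}\quad(0\le i\le N),\qquad X_i:=\sum_{m=1}^nc_m\frac{W_{i+m}}{W_i}\quad(0\le i\le N-n).
\end{equation*}
We will bound $\sum_iX_i$ from both sides and reach a contradiction.

\emph{The upper bound.} We first claim that
\begin{equation}\label{eq:gain}
G+\omega(\theta\norms{u-x_j}_j)\ge\tfrac12GW_j .
\end{equation}
This is clear if $W_j=1$. Otherwise the argument of $\omega$ is $t=\sqrt GW_j$, and we use $\omega(t)\ge st-\omega_*(s)\ge st-s^2$ with $s=\sqrt G/2$.

Let $0\le i\le N-n$. The point $u_i:=x_i+(u-x_i)/W_i$ belongs to $B_i$. By the convexity of $\ell_j$, and by \eqref{eq:basic}, \eqref{eq:fail}, and \eqref{eq:gain},
\begin{equation*}
\ell_j(u_i)\le\Big(1-\frac1{W_i}\Big)F(x_i)+\frac{F(u)-\omega(\theta\norms{u-x_j}_j)}{W_i}\le\tF_i+\delta_1-\frac{GW_j}{2W_i}.
\end{equation*}
Evaluating $\Psi_{i,i+n}$ at $u_i$ and using $r^2=\kappa G$, we get
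\begin{equation}\label{eq:complete}
\Psi^*_{i,i+n}\le\tF_i+\delta_1+\tfrac1{16}G-\tfrac12GX_i .
\end{equation}
For the other indices $i$, evaluation at $x_i$ gives
\begin{equation}\label{eq:incomplete}
\Psi^*_{i,k}\le\sum_{j=\max\{i,0\}+1}^kc_{j-i}(\tF_i+\delta_1).
\end{equation}
Now sum \eqref{eq:step} over $k=1,\dots,N$. Since $\Psi^*_{i,\max\{i,0\}}=0$, the terms $\Psi^*$ telescope to $\sum_{i=1-n}^{N-1}\Psi^*_{i,\min\{i+n,N\}}$. Insert \eqref{eq:complete} and \eqref{eq:incomplete}, and use $\delta_1\sum_m(c_m+e_m)\le G/8$. This yields
\begin{equation*}
\sum_{m=1}^n(c_m+e_m)\sum_{k=1}^N(\tF_k-\tF_{k-m})\le\frac{NG}4-\frac G2\sum_{i=0}^{N-n}X_i .
\end{equation*}
The inner sum on the left equals $\sum_{k=N-m+1}^N(\tF_k-\tF_0)$, which is at least $-mG$ by \eqref{eq:fail}. Since $\sum_mm(c_m+e_m)\le n+32\kappa/S$, we conclude that
\begin{equation}\label{eq:Xupper}
\sum_{i=0}^{N-n}X_i\le\frac N2+2n+\frac{64\kappa}S .
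\end{equation}

\emph{The lower bound.} We use $t\ge1+\ln t$ and $\ln W_j\ge0$. The logarithms telescope, so
\begin{equation*}
\sum_{i=1}^{N-n}X_i\ge\sum_{m=1}^nc_m\sum_{i=1}^{N-n}(1+\ln W_{i+m}-\ln W_i)\ge N-n-\sum_{j=1}^n\ln W_j .
\end{equation*}
Since $c_j\ge c_n$ and $W_0\le\bar W$, we also have
\begin{equation*}
X_0\ge\sum_{j=1}^n\frac{c_nW_j}{\bar W}\ge n+\sum_{j=1}^n\ln W_j-n\ln\frac{\bar W}{c_n}.
\end{equation*}
Thus $\sum_{i=0}^{N-n}X_i\ge N-n\ln(\bar W/c_n)$. Together with \eqref{eq:Xupper}, this gives $N\le128\kappa/S+4n+2n\ln(\bar W/c_n)$, which contradicts \eqref{eq:param}.

(b) By (a) and \eqref{eq:basic}, the output satisfies $F(x)-F^\star\le2G+\delta_1\le3G\le\eps$. It remains to count the calls.

We always have $\tF\ge F^\star-\delta_1$. Hence there are at most $\Delta+2$ epochs at level $1$. A level $G<1$ begins after a failure at level $2G$, so it begins with $\tF\le F^\star+4G$ and contains at most five epochs.

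By \eqref{eq:param} and Lemma~\ref{le:step}(a), the length of an epoch is
\begin{equation*}
N=\BigO{\frac\kappa{\ln(1+L)}+n(1+\ln\kappa)},\qquad\text{where}\quad n\le L+\frac{\kappa\,\mu(\eps)}{4LG}
\end{equation*}
by \eqref{eq:noise}. From $L^2\le\sqrt\kappa$ we get $L(1+\ln\kappa)\le2\kappa/L$. Moreover, $\ln t\le\sqrt t$ gives
\begin{equation*}
(1+\ln\kappa)\mu(\eps)=\eps\Big(1+\ln\frac1\eps+\ln(\kappa\eps)\Big)\min\{1,(\kappa\eps)^{-1/2}\}\le\eps\Big(2+\ln\frac1\eps\Big).
\end{equation*}
Therefore
\begin{equation*}
N=\BigO{\frac\kappa{\ln(1+L)}\Big[1+\frac\eps G\Big(2+\ln\frac1\eps\Big)\Big]}.
\end{equation*}
The bracket is at most $3$ when $G=1$. There are at most $1+\log_2(6/\eps)$ levels, and the sum of $\eps/G$ over them is at most $12$. Adding up the epochs proves \eqref{eq:complexity}.
\end{proof}

\subsection{Relationship to the earlier guarantee}
We next express the result in the accuracy measure of \cite{SNT}.

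\begin{corollary}\label{co:decrement}
Let $\delta_0<1$, $\tau>0$, and $\hat\eps:=\omega\big(\frac{(1-\delta_4)\tau}{1+\delta_0}\big)\le2^{-11}/\kappa$. Let $1\le L\le\kappa^{1/4}$ be an integer, and assume $\delta_1\le\hat\eps/(2L^2)$. Then a point with Newton decrement at most $\tau$ can be found in $\mathcal{O}\big(\frac{\kappa}{\ln(1+L)}(\Delta+\ln\frac1{\hat\eps})\big)$ oracle calls.
\end{corollary}

\begin{proof}
Take $\eps:=2^{11}\hat\eps\le1/\kappa$. Then $\mu(\eps)=\eps$, so \eqref{eq:noise} holds. Apply Theorem~\ref{th:main}, and run $2^{12}$ iterations of iPNA from its output. The right-hand side of \eqref{eq:SNT} is then at most $\hat\eps$, so some decrement is at most $\tau$.
\end{proof}

For $L=1$, the condition $\delta_1\le\hat\eps/2$ is the one in \cite[Theorem 1(b)]{SNT}, where the bound is $\mathcal{O}(\Delta/\hat\eps)$. If $\hat\eps>2^{-11}/\kappa$, that bound is already $\mathcal{O}(\kappa\Delta)$.

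Suppose now that \eqref{eq:L} is assumed only for $\norms{y-x}_x<1$. Let $\eps\le1/\kappa$, $1\le L\le\kappa^{1/4}$, and $\delta_1\le2^{-16}L^{-2}\min\{\eps,\sqrt\eps/\kappa\}$. By Lemma~\ref{le:local}, Theorem~\ref{th:main} applies to $\kappa F$ with condition number $144\kappa$ and accuracy $\kappa\eps$. So \eqref{eq:complexity} holds with $\Delta$ replaced by $\kappa\Delta$, and the linear rate has the same order.

\section{Lower Complexity Bounds}\label{sec:lower}
A deterministic method chooses each query, and its output, as an arbitrary function of $x^0$, the problem parameters, and the previous answers. A query outside $\dom f$ is answered by reporting this fact.

The proof uses the classical chain and resisting-oracle arguments \cite{CDHS,NY,Nesterov}. The new part is the following function, which is built in Appendix~\ref{ap:hard} from a binary tree of smoothed maxima.

\begin{lemma}\label{le:hard}
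Let $d,T\ge1$ be integers, $P:=2^d$, and $K:=1000Pd^2$. There are a differentiable convex function $\varphi:\R^{PT}\to[0,\infty)$ and functions $a_j:\R^{PT}\to[2/K,2]$ with the following properties.
\begin{itemize}
\item[$\mathrm{(a)}$] $\sum_ja_j(u)h_j^2\le D_\varphi(u+h,u)\le K\sum_ja_j(u)h_j^2$ for all $u$ and $h$.
\item[$\mathrm{(b)}$] If $u_j=0$ for all $j\ge k$, then $\partial_j\varphi(u)=0$ for all $j>k$.
\item[$\mathrm{(c)}$] $\varphi(0)=1$, and $\varphi(u)-\min\varphi\ge100^{-T}$ whenever $u_{PT}=0$.
\end{itemize}
\end{lemma}

To obtain the term $\Delta$, we pass to a logarithmic barrier of the perspective, in the spirit of the conic constructions in \cite{NN}. The proof is in Appendix~\ref{ap:barrier}.

\begin{lemma}\label{le:barrier}
Let $\phi:\R^q\to\R$ be differentiable with $\inf\phi>0$. Let $K\ge80$, and let $Q_x$ be positive definite quadratic forms with $Q_x(h)\le D_\phi(x+h,x)\le KQ_x(h)$ for all $x$ and $h$. Define
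\begin{equation*}
f(s,z):=-\ln s-\ln\big(1-s\phi(z/s)\big),
\end{equation*}
with $f:=+\infty$ where this is undefined. Then $f$ is closed and convex. For every $\kappa\ge25K$, it has a $(\delta_0,0)$-global inexact oracle with exact values and gradients. The answer at $(s,z)$ with $s>0$ is determined by $(s,z)$ and by $\phi(x)$, $\nabla\phi(x)$, $Q_x$ at $x=z/s$.
\end{lemma}

\begin{theorem}\label{th:lower}
The following statements hold in a dimension that depends only on the stated parameters, already for $R=0$, $\delta_1=0$, and exact values and gradients.
\begin{itemize}
\item[$\mathrm{(a)}$] Let $5\cdot10^4\le\kappa<\infty$, $\Delta\ge1$, and $0<\eps\le10^{-3}$. Every deterministic method that finds an $\eps$-minimizer of all instances with initial gap at most $\Delta$ makes, on some instance, at least
\begin{equation*}
\frac{\kappa}{6\cdot10^5\log_2^2\kappa}\Big(\Delta+\ln\frac1\eps\Big)\qquad\text{oracle calls.}
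\end{equation*}
\item[$\mathrm{(b)}$] Let $\delta_0=1$ and $A:=\Delta/\tau^2\ge5\cdot10^4$. Every deterministic method that finds a point with $\iprods{g(x),H(x)^{-1}g(x)}^{1/2}\le\tau$ on all instances with initial gap at most $\Delta$ needs $\Omega(A/\ln^2A)$ calls.
\end{itemize}
\end{theorem}

The quantity in (b) is the Newton decrement for $R=0$ and $\delta_4=0$.

\begin{proof}
Take $\varphi$ from Lemma~\ref{le:hard}, with $d$ and $T$ chosen below. Let $x=(x_1,\dots,x_{PT})$ consist of $PT$ blocks in $\R^{PT+1}$. For unit vectors $v_j\in\R^{PT+1}$, put $u_j(x):=\iprods{v_j,x_j}$ and
\begin{equation*}
\phi(x):=\varphi(u(x))-\min\varphi+2\sum_j\norms{x_j-u_j(x)v_j}_2^2,\qquad Q_x(h):=\sum_ja_j(u(x))\norms{h_j}_2^2 .
\end{equation*}
Then $\min\phi=0$, and $\phi(0)\le1$ does not depend on the $v_j$. Since $a_j\le2\le Ka_j$, Lemma~\ref{le:hard}(a) gives
\begin{equation}\label{eq:twosided}
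Q_x(h)\le D_\phi(x+h,x)\le KQ_x(h).
\end{equation}

Consider a deterministic method that receives $(\phi(x),\nabla\phi(x),Q_x)$ and makes fewer than $PT$ calls. List its queries followed by its output, and repeat the output to obtain $PT$ points $x^{(1)},\dots,x^{(PT)}$. After seeing $x^{(k)}$, choose $v_k$ orthogonal to the $k$-th blocks of $x^{(1)},\dots,x^{(k)}$. This ensures $u_j(x^{(k)})=0$ for all $j\ge k$. The $j$-th block of $\nabla\phi(x)$ is $\partial_j\varphi(u(x))v_j+4(x_j-u_j(x)v_j)$. By Lemma~\ref{le:hard}(b), the answer at $x^{(k)}$ therefore depends only on $v_1,\dots,v_k$, so the construction is consistent. By Lemma~\ref{le:hard}(c), the output $\bar x$ satisfies
\begin{equation}\label{eq:resist}
\phi(\bar x)\ge100^{-T}.
\end{equation}

(a) Let $d\ge1$ be the largest integer with $25K\le\kappa$. Then $\kappa<5\cdot10^4P(d+1)^2$ and $d+1\le\log_2\kappa$. Put $\Lambda:=\Delta+\ln(1/\eps)\ge7.9$ and $T:=\lfloor\Lambda/6\rfloor\ge\Lambda/12$. Thus $PT$ exceeds the claimed bound.

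Apply Lemma~\ref{le:barrier} to $\phi+\eta$, where $\eta:=1/(e^\Delta-1)$. For fixed $x$, we have
\begin{equation*}
\min_sf(s,sx)=\ln\big(4(\phi(x)+\eta)\big),\qquad\text{attained at}\quad s=\frac1{2(\phi(x)+\eta)} .
\end{equation*}
Hence $\min f=\ln(4\eta)$. Start at $\big(1/(2(\phi(0)+\eta)),0\big)$, where the gap is at most $\ln(1+1/\eta)=\Delta$.

Each call to the oracle of $f$ is simulated by at most one call for $\phi$. If the method makes fewer than $PT$ calls, then by \eqref{eq:resist} there is an instance on which its output has gap at least $\ln(1+100^{-T}/\eta)$. Finally, $100^{-T}\ge e^{-0.77\Lambda}\ge6e^{-\Lambda}$ and $1/\eta\ge e^\Delta/2$. The gap is thus at least $\ln(1+3\eps)>\eps$.

(b) Let $T:=1$, and let $d\ge1$ be the largest integer with $25K\le A$. As above, $P=\Omega(A/\ln^2A)$. Take $f:=\Delta\cdot\phi$, $x^0:=0$, and $\norms{h}_x^2:=2K\Delta\cdot Q_x(h)$. By \eqref{eq:twosided},
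\begin{equation*}
\tfrac1{2K}\norms{h}_x^2\le D_f(x+h,x)\le\tfrac12\norms{h}_x^2 ,
\end{equation*}
so we have a $(1,0)$-global inexact oracle. Here $\norms{h}_x^2=4\iprods{H(x)h,h}$. Minimizing the lower model gives $f(x)-\min f\le K\lambda(x)^2/8$, where $\lambda(x)$ is the decrement. After fewer than $P$ calls, \eqref{eq:resist} gives $\lambda(\bar x)^2\ge8\Delta/(100K)\ge2\tau^2$.
\end{proof}

\appendix
\section{Proofs of the Technical Lemmas}

\subsection{The proof of Lemma~\ref{le:distance}: Distance to a lower level set}\label{ap:distance}
Choose $v$ with $F(v)<\tF(x)-2G$. A closed convex function is continuous on every segment in its domain. So there is a first point $u$ of the segment $[x,v]$ with $F(u)=\tF(x)-2G$. Write $x(t):=x+tw$, where $\norms{w}_x=r$ and $u=x(W)$ with $W>0$. By convexity, $F(x(t))$ is nonincreasing on $[0,W]$. Its total decrease is at most $2G+\delta_1\le3G$. We must show that $W\le\bar W$.

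(a) We first prove that
\begin{equation}\label{eq:metric}
a(t):=t\norms{w}_{x(t)}\ge\sqrt G/8\qquad\text{for }1\le t\le W .
\end{equation}
The function $\psi(s):=f(x(s))-l_x(x(s))$ is convex, with $\psi(0)\le\delta_1$ and $\psi(s)\ge\omega(\sqrt G|s|)$. Suppose that $a(t)<\sqrt G/8$. Apply \eqref{eq:U} at $x(t)$ to the points $x(3t)$ and $x(-t)$, which lie at distance $2a(t)<1/4$. Adding the two inequalities gives
\begin{equation*}
\psi(3t)+\psi(-t)\le2\psi(t)+8a(t)^2+2\delta_1 .
\end{equation*}
By convexity, $\psi(3t)\ge3\psi(t)-2\delta_1$. Also $\psi(-t)\ge0$. Hence $\psi(t)\le8a(t)^2+4\delta_1<G/4$. This contradicts $\psi(t)\ge\omega(\sqrt G)\ge G/4$.

(b) Let $1\le t\le W/(16\kappa)$. Then $x(t)=(1-\alpha)x(t/2)+\alpha u$ with $t/(2W)\le\alpha\le1$. By \eqref{eq:metric},
\begin{equation*}
\theta\norms{u-x(t)}_{x(t)}=\theta a(t)\frac{W-t}t\ge s:=\frac{\theta\sqrt GW}{16t}\ge\frac{\sqrt G}\theta .
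\end{equation*}
So \eqref{eq:omega} gives $\alpha\omega(s)\ge\frac{\theta\sqrt G}{128}\min\{1,s\}\ge\mu(G)/128$. By the convexity of $\ell_{x(t)}$ and \eqref{eq:basic},
\begin{equation*}
F(x(t))-\delta_1\le\ell_{x(t)}(x(t))\le(1-\alpha)F(x(t/2))+\alpha\big(F(u)-\omega(s)\big)\le F(x(t/2))-\frac{\mu(G)}{128}.
\end{equation*}
Thus $F(x(t))\le F(x(t/2))-\mu(G)/256$.

Let $J$ be the number of integers $j\ge0$ with $2^j\le W/(16\kappa)$. Summing the last inequality over $t=2^j$ gives $J\le768G/\mu(G)=768\max\{1,r\}$. Consequently, $W<16\kappa2^J\le\bar W$. \qed

\subsection{The proof of Lemma~\ref{le:local}: Extending the lower model}\label{ap:local}
Let $\psi:=f-l_x$ and $t:=\norms{y-x}_x$. If $t\le1/2$, then $\psi(y)\ge\omega(\theta t)\ge\theta^2t^2/3$. If $t\ge1/2$, apply this to the point $x+(y-x)/(2t)$. Convexity and $\psi(x)\le\delta_1$ give $\psi(y)\ge2t(\theta^2/12-\delta_1)\ge\theta^2t/12$. In both cases,
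\begin{equation*}
\kappa\psi(y)\ge\min\{t^2/3,t/12\}\ge\omega(t/12)=\omega\big(\tfrac\theta{12}\sqrt\kappa\,t\big).
\end{equation*}
For the upper model, the series $\omega_*(t)=\sum_{j\ge2}t^j/j$ shows that $\kappa\omega_*(t)\le\omega_*(\sqrt\kappa\,t)$ when $\sqrt\kappa\,t<1$. \qed

\subsection{The proof of Lemma~\ref{le:step}: The estimate for one step}\label{ap:step}
(a) The identity $\sum_mc_m=1$ holds by definition. Comparison with an integral gives $S\ge\ln(1+L)>1/2$, and clearly $S\le n/b=L$. Since $mc_m\le1/S$, we have $\sum_mme_m\le32\kappa/S$. Since $c_m\le2/b$ and $b>2^{10}\kappa\delta_1/G$, we have $\delta_1\sum_me_m\le64\kappa\delta_1/b\le G/16$. Next, $1/c_n\le2Sn\le2L^2b$, and the assumptions give
\begin{equation*}
L^2b\le\sqrt\kappa+\frac{2\kappa\mu(G)}G\le3\min\Big\{\kappa,\frac\kappa r\Big\}.
\end{equation*}
Hence $1/c_n\le6\kappa$, $nr=bLr\le3\kappa/L$, and $rc_m/e_m\le r/(32\kappa c_n)\le3/16$.

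(b) Assume that the points before $x_k$ lie in $\dom F$. Fix $m$, and write $i:=k-m$, $c:=c_m$, $e:=e_m$, and $\hat z:=z_{i,k}$. The point $(c\hat z+ex_i)/(c+e)$ lies in $\dom R$. Its distance from $x_i$ in $\norms{\cdot}_i$ is at most $rc/e\le1/4$, so it also lies in $\dom f$. By \eqref{eq:query}, $x_k$ is a convex combination of such points. Thus $x_k\in\dom F$.

Let $\hat\Psi:=\Psi_{i,k-1}+c\ell_i$ and $z\in B_i$. By the accuracy of $\hat z$ and strong convexity,
\begin{equation*}
\hat\Psi(\hat z)-\frac{cG}{32}\le\hat\Psi\Big(\frac{z+\hat z}2\Big)\le\frac{\hat\Psi(z)+\hat\Psi(\hat z)}2-\frac{\norms{z-\hat z}_i^2}{64\kappa}.
\end{equation*}
Put $h:=\frac ce(\hat z-z)$. Then $\norms{h}_i\le1/2$ and $e\norms{h}_i^2=\norms{z-\hat z}_i^2/(32\kappa)$. The last display becomes $\hat\Psi(z)\ge\hat\Psi(\hat z)+e\norms{h}_i^2-cG/16$. Since $\Psi_{i,k}=\hat\Psi+c(l_{x_k}-l_{x_i})$ on $B_i$, we obtain
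\begin{equation*}
\Psi_{i,k}(z)\ge\Psi_{i,k-1}(\hat z)+c\ell_k(\hat z)-\frac{cG}{16}-e\Big[\iprods{g(x_k)-g(x_i),h}-\norms{h}_i^2\Big].
\end{equation*}
The lower model at $x_k$ lies below the upper model at $x_i$:
\begin{equation*}
l_{x_k}(x_i+h)\le f(x_i+h)\le l_{x_i}(x_i+h)+\norms{h}_i^2+\delta_1 .
\end{equation*}
So the bracket is at most $\tF_i+\delta_1-\ell_k(x_i)$. Taking the infimum over $z\in B_i$ gives
\begin{equation*}
c\ell_k(\hat z)+e\ell_k(x_i)\le\Psi^*_{i,k}-\Psi^*_{i,k-1}+e(\tF_i+\delta_1)+\frac{cG}{16}.
\end{equation*}
Sum over $m$. By \eqref{eq:query} and the convexity of $\ell_k$, the left-hand side is at least $\sum_m(c_m+e_m)\ell_k(x_k)$. This proves \eqref{eq:step}. \qed

\subsection{The proof of Lemma~\ref{le:hard}: The hard function}\label{ap:hard}
\textbf{Step 1: A homogeneous smoothed maximum.} For $\gamma\in(0,1]$, $A,B\ge0$, and $s\in[-1,1]$, let
\begin{equation*}
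\alpha^\pm(s):=\frac{1\mp s}2+\frac{\gamma(1-s^2)}4,\qquad\Phi_\gamma(A,B):=\max_{|s|\le1}\big\{\alpha^-(s)A+\alpha^+(s)B\big\}.
\end{equation*}
The coefficients $\alpha^\pm(s)$ lie in $[0,1]$, and their sum is at most $1+\gamma/2$. So $\Phi_\gamma$ is convex, nondecreasing, and positively homogeneous, and it lies between $\max\{A,B\}$ and $(1+\gamma/2)\max\{A,B\}$.

Put $\xi:=\frac{A-B}{\gamma(A+B)}$, with $\xi:=0$ if $A=B=0$. The maximized expression equals
\begin{equation*}
(A+B)\Big[\frac12+\frac\gamma4(1+\xi^2)-\frac\gamma4(s-\xi)^2\Big].
\end{equation*}
Hence the projection $s=s(A,B)$ of $\xi$ onto $[-1,1]$ is a maximizer. In particular,
\begin{equation}\label{eq:inactive}
A>0,\quad(1-\gamma)A\ge(1+\gamma)B\quad\Longrightarrow\quad\alpha^+(s)=0,\quad\Phi_\gamma(A,B)=A .
\end{equation}
For a second pair $(A',B')$, we claim that
\begin{equation}\label{eq:smooth}
0\le\Phi_\gamma(A',B')-\alpha^-(s)A'-\alpha^+(s)B'\le\frac{(\sqrt{A'}-\sqrt A)^2+(\sqrt{B'}-\sqrt B)^2}\gamma .
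\end{equation}
Let $\xi'$ and $s'$ correspond to $(A',B')$. The middle expression is $\frac\gamma4(A'+B')[(s-\xi')^2-(s'-\xi')^2]$. The projection inequality $(s-s')(s-\xi)\le0$ gives
\begin{equation*}
(s-\xi')^2-(s'-\xi')^2\le-(s-s')^2+2(s-s')(\xi-\xi')\le(\xi-\xi')^2 .
\end{equation*}
Let $\vartheta$ and $\vartheta'$ be the polar angles of $(\sqrt A,\sqrt B)$ and $(\sqrt{A'},\sqrt{B'})$, with the value $\pi/4$ at the origin. Then $\gamma|\xi-\xi'|=|\cos2\vartheta-\cos2\vartheta'|\le2|\sin(\vartheta-\vartheta')|$. Moreover, $\sqrt{A'+B'}\,|\sin(\vartheta-\vartheta')|$ is the distance from the second point to a line through the first. This proves \eqref{eq:smooth}.

\medskip\noindent\textbf{Step 2: A tree of smoothed maxima.} Consider the dyadic intervals of $\{1,\dots,P\}$. Call $I$ \emph{inner} if $|I|\ge2$, and denote its left and right halves by $I^-$ and $I^+$. For inner $I$, put
\begin{equation*}
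\gamma_I:=\frac{|I|}{50Pd},\qquad q_I(u):=\frac1{d|I|}\sum_{i\in I}u_i^2 .
\end{equation*}
Note that $\sum_I\gamma_I=1/50$. Each $i\ge2$ is the first element of $I^+$ for exactly one inner interval $I=I(i)$. Define $\beta_i>0$ by
\begin{equation*}
\beta_1:=1,\qquad\beta_i^2:=\beta_{i-1}^2\,\frac{1-\gamma_{I(i)}}{1+\gamma_{I(i)}} .
\end{equation*}
Then $1\ge\beta_i^2\ge1-2\sum_I\gamma_I=0.96$. For $w=(y,u)\in\R\times\R^P$, define recursively
\begin{equation*}
V_{\{i\}}(w):=(u_i-\beta_iy)^2,\qquad V_I(w):=\Phi_{\gamma_I}\big(V_{I^-}(w),V_{I^+}(w)\big)+q_I(u),\qquad V:=V_{\{1,\dots,P\}} .
\end{equation*}
Each $V_I$ is convex and nonnegative, and $V_I(tw)=t^2V_I(w)$ for all $t\in\R$. So $\sqrt{V_I}$ is a seminorm. A branch of the tree has $d$ inner intervals, and the product of $1+\gamma_I/2$ along it is at most $e^{0.01}<1.011$. Also $q_I(u)\le\frac1d\max_{i\in I}u_i^2$. By induction,
\begin{equation}\label{eq:Vbounds}
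\max_{i\in I}V_{\{i\}}(w)\le V_I(w)\le1.011\Big(\max_{i\in I}V_{\{i\}}(w)+\max_{i\in I}u_i^2\Big)\le4\Big(\max_{i\in I}u_i^2+y^2\Big).
\end{equation}

\medskip\noindent\textbf{Step 3: Two-sided models.} Fix $w$. Give the root the weight $\pi_{\{1,\dots,P\}}:=1$, and put $\pi_{I^\pm}:=\pi_I\alpha^\pm(s_I)$. Here $s_I:=s(V_{I^-}(w),V_{I^+}(w))$, and $\gamma=\gamma_I$. All weights lie in $[0,1]$, and the weights of the intervals of a given length sum to at most $1.011$. For an increment $h=(h_0,h_1,\dots,h_P)$, define the quadratic forms
\begin{equation*}
Z_w(h):=\sum_{I\text{ inner}}\pi_Iq_I(h_1,\dots,h_P),\qquad Y_w(h):=Z_w(h)+\sum_{i=1}^P\pi_{\{i\}}V_{\{i\}}(h).
\end{equation*}
The form $Z_w$ is diagonal in $h_1,\dots,h_P$, with coefficients in $[\frac1{Pd},1]$. Apply \eqref{eq:smooth} at every inner interval, and use $|\sqrt{V_J(w+h)}-\sqrt{V_J(w)}|\le\sqrt{V_J(h)}$. This gives
\begin{equation*}
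0\le V(w+h)-Y_w(w+h)\le\Sigma(h):=\sum_{I\text{ inner}}\frac{\pi_I}{\gamma_I}\big(V_{I^-}(h)+V_{I^+}(h)\big).
\end{equation*}
Hence $V(w)=Y_w(w)$, and $V$ is differentiable at $w$ with $\nabla V(w)=\nabla Y_w(w)$. It follows that $Y_w(h)\le D_V(w+h,w)\le Y_w(h)+\Sigma(h)$.

The terms of $\Sigma$ with $|I|=2$ show that $Y_w\le Z_w+\Sigma$. Furthermore, $\max_{i\in I}h_i^2/\gamma_I\le50Pd^2q_I(h_1,\dots,h_P)$ and $\sum_I\pi_I/\gamma_I\le51Pd$. So \eqref{eq:Vbounds} gives $\Sigma(h)\le408Pd^2(Z_w(h)+h_0^2)$. Altogether,
\begin{equation}\label{eq:DV}
Z_w(h)\le D_V(w+h,w)\le(K-1)\big(Z_w(h)+h_0^2\big).
\end{equation}

\medskip\noindent\textbf{Step 4: The chain property.} If $u$ vanishes on $I$, then \eqref{eq:inactive} and induction give $V_I(w)=\beta_{\min I}^2y^2$. In particular, $V(y,0)=y^2$.

Suppose that $u_j=0$ for all $j\ge k$, and let $i>k$. Since $u_i=0$, Step~3 gives $\partial V(w)/\partial u_i=-2\pi_{\{i\}}\beta_iy$. This vanishes if $y=0$. If $y\ne0$, take $I=I(i)$. Then $V_{I^+}(w)=\beta_i^2y^2$, and $V_{I^-}(w)\ge\beta_{i-1}^2y^2$ by \eqref{eq:Vbounds}. So \eqref{eq:inactive} gives $\pi_{I^+}=0$, and hence $\pi_{\{i\}}=0$. In both cases $\partial V(w)/\partial u_i=0$.

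\medskip\noindent\textbf{Step 5: Linking $T$ trees.} Split $u\in\R^{PT}$ into consecutive blocks $u^1,\dots,u^T\in\R^P$. Put $y_0:=1$, $y_t:=u^t_P$, and
\begin{equation*}
\varphi(u):=\sum_{t=1}^T\big[V(y_{t-1},u^t)+y_t^2\big],\qquad\sum_ja_j(u)h_j^2:=\sum_{t=1}^T\big[Z_{(y_{t-1},u^t)}(0,h^t)+(h^t_P)^2\big].
\end{equation*}
Then $2/K\le1/(Pd)\le a_j\le2$. Summing \eqref{eq:DV} over $t$ proves (a).

For (b), let the index $k$ belong to block $t$. Then $y_t=0$, and all later copies of $V$ are evaluated at the origin, where their gradient vanishes. The earlier terms do not involve the coordinates $j>k$. Step~4 handles the copy with index $t$.

For (c), we have $\varphi(0)=V(1,0)=1$. By (a), $\varphi$ is strongly convex, so it has a minimizer $u^\star$. Fix $t$ and let $y:=y^\star_{t-1}$. Replace block $t$ of $u^\star$ by $(y/4,\dots,y/4)$ and all later blocks by zero. The terms with index below $t$ do not change. By \eqref{eq:Vbounds}, the other terms now sum to at most
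\begin{equation*}
1.011\Big(\frac9{16}+\frac1{16}\Big)y^2+\frac{y^2}{16}+\frac{y^2}{16}\le0.76\,y^2 .
\end{equation*}
By optimality and \eqref{eq:Vbounds}, $(y_t^\star-\beta_Py)^2\le0.76\,y^2$. Hence $|y^\star_t|\ge(\sqrt{0.96}-\sqrt{0.76})|y|\ge|y^\star_{t-1}|/10$, and so $|y_T^\star|\ge10^{-T}$. If $u_{PT}=0$, the term $y_T^2$ gives $\varphi(u)-\varphi(u^\star)=D_\varphi(u,u^\star)\ge(y_T^\star)^2\ge100^{-T}$. \qed

\subsection{The proof of Lemma~\ref{le:barrier}: The oracle of the barrier}\label{ap:barrier}
The function $\phi$ is convex, so its perspective $\Pi(s,z):=s\phi(z/s)$ and the function $f$ are convex. On the open domain of $f$, we have $s<1/\inf\phi$ and $\Pi>0$. So both terms of $f$ are bounded below, and one of them tends to $+\infty$ at each boundary point. Hence $f$ is closed.

Fix $w=(s,z)\in\dom f$, and put $x:=z/s$ and $t:=1-\Pi(w)$. For an increment $h=(\dot s,\dot z)$, define
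\begin{equation*}
a:=\frac{\dot s}s,\qquad b:=-\frac{\iprods{\nabla\Pi(w),h}}t,\qquad c^2:=\frac{Q_x(\dot z-\dot sx)}{st},\qquad\norms{h}_w^2:=16(a^2+b^2+Kc^2).
\end{equation*}
The last expression is a positive definite quadratic form in $h$. The oracle returns it together with $f(w)$ and $\nabla f(w)$. This answer, and the test for $w\in\dom f$, use only the data listed in the lemma.

If $a>-1$, let $x':=(z+\dot z)/(s+\dot s)$. Direct computation gives $x'-x=(\dot z-\dot sx)/(s+\dot s)$ and $D_\Pi(w+h,w)=(s+\dot s)D_\phi(x',x)$. Therefore $E:=D_\Pi(w+h,w)/t$ satisfies
\begin{equation}\label{eq:E}
\frac{c^2}{1+a}\le E\le\frac{Kc^2}{1+a},\qquad1-\Pi(w+h)=t(1+b-E).
\end{equation}
Extend $\omega$ to $(-1,\infty)$ by the same formula. Then $\omega(\zeta)\ge\omega(|\zeta|)$, and $\omega(\zeta)\le\zeta^2$ if $|\zeta|\le1/2$. For $w+h\in\dom f$,
\begin{equation}\label{eq:Df}
D_f(w+h,w)=\omega(a)+\omega(b-E)+E .
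\end{equation}

(a) Let $\norms{h}_w<1$. Then $|a|,|b|<1/4$ and $E\le\frac43Kc^2<1/12$. So $w+h\in\dom f$ by \eqref{eq:E}, and
\begin{equation*}
D_f(w+h,w)\le a^2+2b^2+2E^2+E\le2(a^2+b^2+Kc^2)\le\omega_*(\norms{h}_w).
\end{equation*}
This is \eqref{eq:U} with $\delta_1=0$.

(b) Let $w+h\in\dom f$, and define $\rho\ge0$ by $\omega(\rho)=D_f(w+h,w)$. By \eqref{eq:Df}, we have $|a|\le\rho$, $|b-E|\le\rho$, and $E\le\min\{\rho,\rho^2/2\}$. Hence $|b|\le2\rho$ and $c^2\le E(1+|a|)\le\frac32\rho^2$. It follows that
\begin{equation*}
\norms{h}_w^2\le(80+24K)\rho^2\le25K\rho^2\le\kappa\rho^2 .
\end{equation*}
Thus $D_f(w+h,w)\ge\omega(\theta\norms{h}_w)$, which is \eqref{eq:L}. \qed

\end{document}
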